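# A Short Proof of the Error Bounds for Support Detection and Root Finding

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the nonasymptotic error bounds of Huang, Jiao, Liu and Lu for the support detection and root finding (SDAR) algorithm in sparse linear regression. Their hypotheses, constants and probability are all retained. The original proof classifies the indices by how they enter or leave the active set. We show that, because the columns of the design are normalized, one averaging inequality makes this classification unnecessary. The $\ell_2$ bound under the sparse Riesz condition and the $\ell_\infty$ bound under the mutual coherence condition then follow from a single identity, each with a smaller contraction factor. The argument also avoids a step of the original proof that can fail for approximately sparse coefficients.

## 1. Introduction

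Suppose that the data follow the linear model

$$y=X\beta^*+\eta, \tag{1.1}$$

where every column of $X\in\mathbb R^{n\times p}$ has length $\sqrt n$, the vector $\eta$ is random noise, and all but $J$ entries of $\beta^*$ are small or zero. Huang, Jiao, Liu and Lu (2017), referred to below as HJLL, estimate $\beta^*$ with the SDAR algorithm, which alternately selects $T$ predictors and fits them by least squares. Their main result, Theorem 3.1, says that the $\ell_2$ error falls geometrically to the noise level. Their Theorem 3.2 is the $\ell_\infty$ counterpart. In this paper we derive both theorems from two elementary lemmas.

### 1.1. Literature review

A revised version of HJLL appeared as Huang et al. (2018). Our numbering and our comments on the original proof refer to the 2017 version.

SDAR generates the same iterates as hard thresholding pursuit with unit step size [Foucart (2011)]. Foucart proved geometric convergence when the restricted isometry constant [Candès and Tao (2005)] of $X/\sqrt n$ satisfies $\delta_{3T}<1/\sqrt3$. Zhang et al. (2025) obtained minimax $\ell_2$ bounds when $\delta_{3T}<0.3478$. Extensions to general loss functions under restricted curvature conditions were given by Yuan, Li and Zhang (2018) and Huang et al. (2020). The hypotheses and constants of these results differ from those of HJLL. In particular, Section 4 gives a design that HJLL cover and the two restricted isometry results do not.

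Our ingredients have the following sources.

- The identity (2.2) and the comparison in Lemma 6.1 come from the analysis of Foucart (2011).
- Measuring progress by the norm of the undetected coefficients, and the least squares estimate (6.2), follow HJLL.
- Lemma 6.2 is a bilinear form of the inequality $\delta_{2T}\le2\theta_{T,T}$ for normalized columns [Bandeira et al. (2013), Lemma 11]. We prove it by the standard decoupling argument [Bourgain and Tzafriri (1987)].
- Sorting the small coefficients into blocks is the device of Candès, Romberg and Tao (2006) and Needell and Tropp (2009).

Each of these is proved below where it is needed.

### 1.2. Contributions

The $\ell_2$ theorem is stated in terms of the sparse orthogonality constant $\theta_{T,T}$, whose definition concerns only disjoint sets of predictors. To produce disjoint sets, HJLL introduce eight index sets per iteration and follow them through five lemmas. Our observation is that the theorem can afford the factor $2$ which Lemma 6.2 charges for overlapping sets. This has three consequences.

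- The one-step recursion needs only two index sets, the false negatives and false positives of the new active set. It takes two displayed inequalities, (6.2) and (6.3).
- The $\ell_\infty$ recursion follows from the same identity, with no estimate for an inverse matrix.
- The smaller constants leave room to prove the probabilistic $\ell_2$ bound as stated, although the noise estimate that HJLL use for it can fail when $T>J$.

### 1.3. Notation

Put $S=\{1,\dots,p\}$. For $v\in\mathbb R^p$ and $D\subseteq S$, the subvector indexed by $D$ is $v_D$, and $v|_D\in\mathbb R^p$ is obtained by setting the other entries to zero. A vector is $T$-sparse if at most $T$ of its entries are nonzero. We write

$$G=X'X/n,\qquad H=G-I.$$

By the normalization of the columns, $H$ has zero diagonal. Whenever we select a given number of largest entries of a vector, size means absolute value and ties are broken by any fixed rule.

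Let $A_J^*$ index the $J$ largest entries of $\beta^*$, and set

$$\bar\beta=\beta^*|_{A_J^*},\qquad t=\beta^*-\bar\beta,\qquad R_J=\|t\|_2+\|t\|_1/\sqrt J .$$

Then $y=X\bar\beta+\bar\eta$ with $\bar\eta=Xt+\eta$. The effective noise is measured by

$$z=X'\bar\eta/n=Gt+X'\eta/n,\qquad h_q(T)=\max_{|D|\le T}\|z_D\|_q,\quad q\in\{2,\infty\}.$$

### 1.4. Organization

Section 2 recalls the algorithm and derives the identity on which the proofs rest. Section 3 states the error bounds. Section 4 compares our argument with earlier ones, and Section 5 concludes. The Appendix contains the proofs.

## 2. Description of SDAR

Fix an integer $1\le T\le p$ and any $\beta^0\in\mathbb R^p$. For $k=0,1,\dots$, SDAR computes

$$
\begin{aligned}
d^k&=X'(y-X\beta^k)/n,\\
A^k&=\text{the indices of the $T$ largest entries of }\beta^k+d^k,\\
\beta^{k+1}&=\arg\min\{\|y-X\beta\|_2:\ \operatorname{supp}(\beta)\subseteq A^k\}.
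\end{aligned}
\tag{2.1}
$$

The normal equations say that $d^{k+1}$ vanishes on $A^k$. The algorithm stops when $A^{k+1}=A^k$, and we regard the sequence as constant from then on.

Fix $k\ge0$ and let $u=\beta^{k+1}+d^{k+1}$ be the vector from which $A^{k+1}$ is selected. Write

$$\beta^{k+1}-\bar\beta=f-g,\qquad f=(\beta^{k+1}-\bar\beta)|_{A^k},\qquad g=\bar\beta|_{A_J^*\setminus A^k}.$$

Thus $f$ is the fitting error and $g$ is the undetected signal. Both are $T$-sparse if $T\ge J$. Since $d^{k+1}=z-G(f-g)$, we have

$$u-\bar\beta=z-Hf+Hg. \tag{2.2}$$

## 3. Nonasymptotic error bounds

The sparse Riesz condition of order $s$ [Zhang and Huang (2008)] asks that the eigenvalues of every principal submatrix $G_{DD}$ with $|D|\le s$ lie in an interval $[c_-(s),c_+(s)]\subset(0,\infty)$. As $G$ has unit diagonal, $c_-(s)\le1\le c_+(s)$.

The sparse orthogonality constant $\theta_{T,T}$ is the largest operator norm of a submatrix $G_{DF}$ with $D\cap F=\emptyset$ and $|D|,|F|\le T$. The mutual coherence is $\mu=\max_{i\ne j}|G_{ij}|$.

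### 3.1. $\ell_2$ error bounds

The assumptions are those of HJLL.

**(A1)** $T\ge J$.

**(A2)** $X$ satisfies the sparse Riesz condition of order $2T$.

**(A3)** The entries of $\eta$ are independent, identically distributed and centered. For some $\sigma\ge0$ they satisfy $\mathbb E\exp(s\eta_i)\le\exp(\sigma^2s^2/2)$ for all real $s$.

Abbreviate $\theta=\theta_{T,T}$ and $c=c_-(T)$, and define

$$\kappa=\frac{2+(1+\sqrt2)\theta}{c^2}+\frac{1+\sqrt2}{c},\qquad \gamma=\kappa\theta,\qquad b_1=1+\frac\theta c,\qquad b_2=\frac{\kappa b_1}{1-\gamma}+\frac1c .$$

These are the constants of HJLL, who write $\gamma/\theta_{T,T}$ for $\kappa$.

**Theorem 3.1** (HJLL, Theorem 3.1). *Assume (A1), (A2) and $\gamma<1$. Consider the inequalities*

$$\|\bar\beta|_{A_J^*\setminus A^{k+1}}\|_2\le\gamma^{k+1}\|\bar\beta\|_2+\frac{\kappa}{1-\gamma}\,\varepsilon, \tag{3.1}$$

$$\|\beta^{k+1}-\bar\beta\|_2\le b_1\gamma^k\|\bar\beta\|_2+b_2\,\varepsilon. \tag{3.2}$$

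*(i) They hold for all $k\ge0$ with $\varepsilon=h_2(T)$.*

*(ii) Assume also (A3), and let $\alpha\in(0,1/2)$. With probability at least $1-2\alpha$, they hold for all $k\ge0$ with*

$$\varepsilon=\varepsilon_1:=c_+(J)R_J+\sigma\sqrt T\sqrt{2\log(p/\alpha)/n}.$$

**Remark 3.1.** The proof gives more. Under (A1) and the weaker condition $4\theta<c$, iterating (6.3) yields

$$\|\bar\beta|_{A_J^*\setminus A^{k}}\|_2\le(4\theta)^k\|\bar\beta\|_2+\frac{3h_2(T)}{1-4\theta}.$$

For comparison, $\gamma\ge4.4\,\theta/c$ and $\kappa\ge4.4/c$. Since $\theta\le\delta_{2T}$ and one may take $c=1-\delta_{2T}$, it suffices that $\delta_{2T}<1/5$. The corresponding threshold in HJLL is $0.1599$.

### 3.2. $\ell_\infty$ error bounds

Here the condition on the design is

**(A2\*)** $T\mu\le1/4$.

Define

$$\gamma_\mu=\frac{(1+2T\mu)T\mu}{1-(T-1)\mu}+2T\mu .$$

**Theorem 3.2** (HJLL, Theorem 3.2). *Assume (A1) and (A2\*). Consider the inequalities*

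$$\|\bar\beta|_{A_J^*\setminus A^{k+1}}\|_\infty\le\gamma_\mu^{k+1}\|\bar\beta\|_\infty+\frac4{1-\gamma_\mu}\,\varepsilon, \tag{3.3}$$

$$\|\beta^{k+1}-\bar\beta\|_\infty\le\frac43\gamma_\mu^k\|\bar\beta\|_\infty+\frac43\Big(\frac4{1-\gamma_\mu}+1\Big)\varepsilon. \tag{3.4}$$

*(i) They hold for all $k\ge0$ with $\varepsilon=h_\infty(T)$.*

*(ii) Assume also (A3), and let $\alpha\in(0,1/2)$. With probability at least $1-2\alpha$, they hold for all $k\ge0$ with*

$$\varepsilon=\varepsilon_2:=(1+(T-1)\mu)R_J+\sigma\sqrt{2\log(p/\alpha)/n}.$$

*In both parts, each inequality is strict unless its right side is zero.*

**Remark 3.2.** HJLL write strict inequalities throughout. The exception is needed only in degenerate cases, such as $\mu=0$ and $\bar\eta=0$, where both sides of (3.3) vanish.

Support recovery follows at once. Let $\bar m=\min_{i\in A_J^*}|\beta_i^*|$ be positive, and let $R=\|\bar\beta\|_\infty/\bar m$.

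**Corollary 3.1.** *Let $0<\xi<1$. Suppose that either*

*(i) the conclusion of Theorem 3.1 holds, $\kappa\varepsilon/(1-\gamma)\le\xi\bar m$ and $\gamma^k\sqrt J R<1-\xi$; or*

*(ii) the conclusion of Theorem 3.2 holds, $4\varepsilon/(1-\gamma_\mu)\le\xi\bar m$ and $\gamma_\mu^kR<1-\xi$.*

*Then $A^k\supseteq A_J^*$. If $T=J$, then $A^k=A^{k+1}=A_J^*$, so SDAR stops at the least squares fit on $A_J^*$.*

## 4. Comparison with earlier proofs

**The original argument.** HJLL enlarge $A_J^*$ to a set of size $T$ and classify indices by their membership in that set, in $A^k$ and in $A^{k+1}$. Their Lemmas 9.4–9.8 estimate $\beta^{k+1}$ and $d^{k+1}$ separately on the resulting pieces and then reassemble the estimates. We keep the sum $u=\beta^{k+1}+d^{k+1}$ intact. We never ask whether a false negative or false positive of $A^{k+1}$ belonged to $A^k$.

**The noise estimate.** To obtain part (ii) of Theorem 3.1, HJLL use their Lemma 9.3(i), which asserts that $h_2(T)\le\varepsilon_1$ with high probability. Its proof applies $c_+(J)$ to a set of $T$ columns, and the assertion can fail.

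To see this, take $T=J^2$ with $J\ge2$, $n=p=2T$ and $X=\sqrt n\,(I+H)^{1/2}$, where

$$H_{1j}=H_{j1}=\frac{0.1}{\sqrt{T-1}}\quad(2\le j\le T)$$

and all other entries of $H$ are zero. Then $\theta=0.1$, $c=0.9$ and $\gamma<0.55$. Let $\sigma=0$. Let $\beta_1^*=1$, let $J$ other coefficients equal $2$, and let the rest vanish. Then $z$ is the first column of $G$, so $h_2(T)=\sqrt{1.01}$. On the other hand,

$$\varepsilon_1=\Big(1+\frac{0.1}{\sqrt{J+1}}\Big)\Big(1+\frac1{\sqrt J}\Big)\longrightarrow1\quad\text{as }J\to\infty.$$

We prove instead that $h_2(T)\le(1+2\theta)\varepsilon_1$, and our recursion absorbs the extra factor. The theorem therefore holds unchanged.

**Restricted isometry arguments.** Foucart's proof follows the full estimation error. It works on the union of three supports and handles the least squares step through a quadratic inequality. Our recursion uses only linear inequalities on sets of size at most $T$.

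Foucart's theorem also cannot be substituted for Theorem 3.1. Take $T=100$ and $p\ge300$, and let every off-diagonal entry of $G$ be $1/500$. Then $\theta=T\mu=0.2$, $c=0.998$ and $\gamma<0.99$, so both theorems of Section 3 apply. However, $\delta_{3T}=0.598>1/\sqrt3$.

## 5. Concluding remarks

The error bounds for SDAR rest on two facts. The signal lost by thresholding $u$ is bounded by the error $u-\bar\beta$ on two small sets. That error consists of noise and the action of the off-diagonal part of the Gram matrix on two sparse vectors. We have chosen the constants to keep the proof short, and we do not claim that the condition $4\theta<c$ is sharp.

## 6. Appendix: Proofs

**Lemma 6.1.** *Assume (A1). Let $B$ index the $T$ largest entries of a vector $u$, and put $L=A_J^*\setminus B$ and $N=B\setminus A_J^*$. Then $|L|\le|N|\le T$ and, for $q\in\{2,\infty\}$,*

$$\|\bar\beta_L\|_q\le\|(u-\bar\beta)_L\|_q+\|(u-\bar\beta)_N\|_q .$$

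**Proof.** We have $|N|-|L|=T-J\ge0$, and $|u_i|\le|u_j|$ for $i\in L$, $j\in N$. Hence $\|u_L\|_q\le\|u_N\|_q=\|(u-\bar\beta)_N\|_q$. Now apply the triangle inequality. $\square$

**Lemma 6.2.** *If $v$ is $T$-sparse and $|D|\le T$, then*

$$\|(Hv)_D\|_2\le2\theta\|v\|_2. \tag{6.1}$$

*If $v$ vanishes on $D$, the factor $2$ can be dropped.*

**Proof.** The last assertion is the definition of $\theta$. For (6.1), assume $\|v\|_2=1$ and let $w$ be any unit vector supported in $D$. Choose $P$ uniformly among all subsets of $S$. For $i\neq j$, the event $\{i\in P,\ j\notin P\}$ has probability $1/4$. Since $H$ has zero diagonal,

$$w'Hv=4\,\mathbb E\big[(w|_P)'H(v|_{P^c})\big]\le4\theta\,\mathbb E\big[\|w_P\|_2\|v_{P^c}\|_2\big]\le2\theta\,\mathbb E\big[\|w_P\|_2^2+\|v_{P^c}\|_2^2\big]=2\theta.\qquad\square$$

**Proof of Theorem 3.1.** Write $h=h_2(T)$ and $E_k=\|\bar\beta|_{A_J^*\setminus A^k}\|_2$. Since $c\le1$, we have $\kappa\ge(4.4+2\theta)/c$, and so $4.4\,\theta/c\le\gamma<1$. In particular, $4\theta\le c$ and $4\theta\le\gamma$.

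*The recursion.* Take $u,f,g$ as in Section 2, so that $\|g\|_2=E_k$. The normal equations read $G_{A^kA^k}f_{A^k}=(z+Hg)_{A^k}$. As $g$ vanishes on $A^k$, they give

$$c\|f\|_2\le h+\theta E_k. \tag{6.2}$$

Apply Lemma 6.1 with $B=A^{k+1}$, and bound the right side of (2.2) on $L$ and on $N$ by Lemma 6.2. As $g$ vanishes on $N$,

$$E_{k+1}\le\big(h+2\theta\|f\|_2+2\theta E_k\big)+\big(h+2\theta\|f\|_2+\theta E_k\big)\le4\theta E_k+3h. \tag{6.3}$$

The last step uses $4\theta\le c$ and (6.2).

*The constants.* We show that (3.1) and (3.2) hold for every $\varepsilon$ with $h\le(1+2\theta)\varepsilon$. Since $\theta<1/4.4$, we have $3(1+2\theta)<4.4\le\kappa-2\theta/c$. Iterating (6.3) from $E_0\le\|\bar\beta\|_2$ therefore gives

$$E_k\le\gamma^k\|\bar\beta\|_2+\frac{\kappa-2\theta/c}{1-\gamma}\,\varepsilon\qquad(k\ge0),$$

which implies (3.1). By (6.2) and $b_1/(1-\gamma)\ge1$,

$$\|\beta^{k+1}-\bar\beta\|_2\le\|f\|_2+E_k\le b_1E_k+\frac{1+2\theta}{c}\,\varepsilon\le b_1\gamma^k\|\bar\beta\|_2+b_2\varepsilon.$$

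This is (3.2). Taking $\varepsilon=h$ proves part (i).

*The noise.* Put $\lambda=\sigma\sqrt{2\log(p/\alpha)/n}$. By (A3), each entry of $X'\eta/n$ is sub-Gaussian with variance proxy $\sigma^2/n$. By the Chernoff bound, its absolute value exceeds $\lambda$ with probability at most $2\alpha/p$. Thus

$$\mathbb P\big(\|X'\eta/n\|_\infty\le\lambda\big)\ge1-2\alpha. \tag{6.4}$$

Write $t=t^1+t^2+\cdots$, where $t^1$ keeps the $T$ largest entries of $t$, $t^2$ the next $T$, and so on. Each entry of $t^{j+1}$ is at most $\|t^j\|_1/T$ in absolute value, so

$$\sum_j\|t^j\|_2\le\|t\|_2+\|t\|_1/\sqrt T\le R_J.$$

For $|D|\le T$, Lemma 6.2 gives $\|(Gt^j)_D\|_2\le(1+2\theta)\|t^j\|_2$. Hence, on the event in (6.4),

$$h\le(1+2\theta)R_J+\sqrt T\lambda\le(1+2\theta)\varepsilon_1,$$

because $c_+(J)\ge1$. We may therefore take $\varepsilon=\varepsilon_1$, which proves part (ii). $\square$

**Proof of Theorem 3.2.** Under (A2\*), each $G_{A^kA^k}$ is strictly diagonally dominant, so the iterates are well defined. Also $3T\mu\le\gamma_\mu<1$. For the upper bound, note that when $\mu>0$ the fraction in $\gamma_\mu$ has numerator at most $3/8$ and denominator greater than $3/4$.

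Let $\varepsilon$ be any number with $\varepsilon\ge h_\infty(T)=\|z\|_\infty$. Write $E_k=\|\bar\beta|_{A_J^*\setminus A^k}\|_\infty$ and $r=\|u-\bar\beta\|_\infty$. Since $u=\beta^{k+1}$ on $A^k$, we have $\|f\|_\infty\le r$. Since $\|Hv\|_\infty\le\mu\|v\|_1$ for all $v$, identity (2.2) gives

$$r\le\varepsilon+T\mu\,r+T\mu E_k,\qquad\text{and hence}\qquad r\le\tfrac43(T\mu E_k+\varepsilon).$$

By Lemma 6.1, $E_{k+1}\le2r\le\frac89\gamma_\mu E_k+3\varepsilon$. Therefore

$$E_k\le\big(\tfrac89\gamma_\mu\big)^k\|\bar\beta\|_\infty+\frac{3\varepsilon}{1-\gamma_\mu},\qquad \|\beta^{k+1}-\bar\beta\|_\infty\le\max(r,E_k)\le E_k+\tfrac43\varepsilon.$$

These bounds imply (3.3) and (3.4). Each nonzero term on the right of (3.3) or (3.4) is strictly larger than its counterpart here, which gives the claim about strictness. This proves part (i).

For part (ii), note that $\mu\le1/(4T)\le1/\sqrt J$. On the event in (6.4),

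$$\|z\|_\infty\le\|t\|_\infty+\mu\|t\|_1+\lambda\le R_J+\lambda\le\varepsilon_2,$$

so we may take $\varepsilon=\varepsilon_2$. $\square$

**Proof of Corollary 3.1.** The condition on $k$ forces $k\ge1$. We have $\|\bar\beta\|_2\le\sqrt JR\bar m$ and $\|\bar\beta\|_\infty=R\bar m$. So (3.1) or (3.3) shows that $\bar\beta|_{A_J^*\setminus A^k}$ has norm less than $\bar m$, and $A_J^*\setminus A^k$ must be empty. The same holds for $k+1$. If $T=J$, both inclusions are equalities. $\square$

## References

Bandeira, A. S., Fickus, M., Mixon, D. G. and Wong, P. (2013). The road to deterministic matrices with the restricted isometry property. *J. Fourier Anal. Appl.* **19**, 1123–1149. arXiv:1202.1234.

Bourgain, J. and Tzafriri, L. (1987). Invertibility of "large" submatrices with applications to the geometry of Banach spaces and harmonic analysis. *Israel J. Math.* **57**, 137–224.

Candès, E. J., Romberg, J. and Tao, T. (2006). Stable signal recovery from incomplete and inaccurate measurements. *Comm. Pure Appl. Math.* **59**, 1207–1223.

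Candès, E. J. and Tao, T. (2005). Decoding by linear programming. *IEEE Trans. Inform. Theory* **51**, 4203–4215.

Foucart, S. (2011). Hard thresholding pursuit: an algorithm for compressive sensing. *SIAM J. Numer. Anal.* **49**, 2543–2563.

Huang, J., Jiao, Y., Kang, L., Liu, J., Liu, Y. and Lu, X. (2020). A support detection and root finding approach for learning high-dimensional generalized linear models. arXiv:2001.05819.

Huang, J., Jiao, Y., Liu, Y. and Lu, X. (2017). A constructive approach to high-dimensional regression. arXiv:1701.05128.

Huang, J., Jiao, Y., Liu, Y. and Lu, X. (2018). A constructive approach to $L_0$ penalized regression. *J. Mach. Learn. Res.* **19**(10), 1–37.

Needell, D. and Tropp, J. A. (2009). CoSaMP: iterative signal recovery from incomplete and inaccurate samples. *Appl. Comput. Harmon. Anal.* **26**, 301–321.

Yuan, X.-T., Li, P. and Zhang, T. (2018). Gradient hard thresholding pursuit. *J. Mach. Learn. Res.* **18**(166), 1–43.

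Zhang, C.-H. and Huang, J. (2008). The sparsity and bias of the Lasso selection in high-dimensional linear regression. *Ann. Statist.* **36**, 1567–1594.

Zhang, Y., Li, Z., Liu, S., Wang, X. and Yin, J. (2025). Rethinking hard thresholding pursuit: full adaptation and sharp estimation. arXiv:2501.02554.
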